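# AN AKAIKE-TYPE CRITERION FOR UNBOUNDED COPULA DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Information Criterion of Grønneberg & Hjort (2014) has an infinite correction term for most copula families in common use. We construct a rank-based criterion for maximum pseudo likelihood whose bias, on the scale of the AIC, tends to zero. We assume a compact convex parameter set and a growth bound on derivatives of the log density, which we verify for the Gaussian, Student, Clayton and Gumbel families in every dimension. The true copula need only have a unique, interior and non-degenerate least false parameter. The uncorrected bias is $O(\log n)$, and has exactly this order in the bivariate Clayton model. A penalty of mean absolute size $H$, with $(\log n)^2\le H\le n^M$, can reduce it to $O(1/\log H)$. For the bivariate versions of the four families, no penalty of that size has worst-case bias of smaller order.

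*Key words and phrases.* AIC, CIC, copulae, model selection, polynomial approximation, rank statistics.

## 1. Introduction and summary

An information criterion corrects a maximized log likelihood for its bias as an estimate of the fit attained in the population. In regular parametric models this bias converges to a constant. For copula models fitted from ranks it need not converge, and the question is whether it can be removed all the same.

Let $X_1,\dots,X_n$ be independent and identically distributed in $\mathbb R^d$, with unknown continuous marginals $F_j$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$ and $\hat U_{ij}=R_{ij}/(n+1)$, where $R_{ij}$ is the rank of $X_{ij}$ within coordinate $j$, ties being broken by index. For a family of copula densities $c(u,\theta)$, $\theta\in\Theta$, write
$$f_\theta=\log c(\cdot,\theta),\qquad \ell_n(\theta)=\sum_{i=1}^n f_\theta(\hat U_i),\qquad A(\theta)=\int f_\theta\,\mathrm dC .$$
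The maximum pseudo likelihood estimator $\hat\theta_n$ is a measurable maximizer of $\ell_n$, and $\ell_{n,\max}=\ell_n(\hat\theta_n)$. The fitted model with the largest $A(\hat\theta_n)$ is the best in the Kullback–Leibler sense. We therefore seek a penalty $\hat\delta$ with
$$\mathbb E\{\ell_{n,\max}-\hat\delta-nA(\hat\theta_n)\}\to0. \tag{1}$$

Grønneberg & Hjort (2014), henceforth GH, split the bias into one part due to the copula parameter and one due to the marginals. Their Theorem 2 treats the second part by a quadratic Taylor expansion, and leads to the Copula Information Criterion (CIC). They found that the quadratic term has no finite mean for most popular families, and concluded that no analogue of the AIC exists for these.

The alternatives proposed so far address other problems. The xv-CIC of GH approximates cross-validation, and was compared with the AIC in simulations by Jordanger & Tjøstheim (2014). The criterion of Ko & Hjort (2019) requires parametric marginals. First-order theory does cover unbounded scores (Genest et al., 1995; Berghaus et al., 2017), but not at the precision of (1). We know of no earlier solution of (1) for these families.

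We show that the obstruction lies in the Taylor expansion, and that (1) can be solved. Our assumptions are a growth bound on the model (Condition 1) and a non-degenerate interior maximum of $A$. No smoothness or tail regularity is required of $C$. There are three results.

* Theorem 1 extends the bias formula of GH to the divergent case. Up to $O(1)$, the bias is their integral cut off at distance $1/n$ from the edge of the cube. In their counterexample it equals $-\frac3{10}\log n+O(1)$.
* Theorem 2, the main result, gives an explicit penalty satisfying (1), with bias as small as $O(1/\log n)$.
* Theorem 3 shows, for the standard bivariate families, that its trade-off between bias and size of the penalty has the best possible order.

These results concern actual expectations, whereas GH discard $o_P(1)$ terms and take the mean of a weak limit. We do ask for three derivatives in $u$ where they use two, so our hypotheses do not literally contain theirs.

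The penalty is obtained by approximating $f_\theta$ by a polynomial and estimating the integral of the polynomial without bias. This principle comes from the estimation of non-smooth functionals (Lepski et al., 1999; Cai & Low, 2011). Jiao et al. (2015) and Wu & Yang (2016) used it to gain a logarithmic factor in entropy estimation. Our lower bound, like that of Wu & Yang, rests on the difficulty of approximating a logarithm near zero. What has to be added here is control of dependent ranks near a singular boundary, uniformly in the copula.

Section 2 derives the criterion and Section 3 gives the lower bound. Technical proofs are in the Appendix.

Throughout, $n$ is large and $K$ is a constant that may change from line to line. It may depend on the model and on fixed indices such as $d,\lambda,a,q$, but not on $n$, on $C$ or on the tuning parameter $r$. We write $\tilde O(x)$ for a quantity bounded by $K(\log n)^Kx$, and $\|\cdot\|_q$ for the $L^q$ norm, $q<\infty$. The symbols $\partial_j$ and $\partial^\alpha$ denote derivatives in $u$, and $\nabla$ denotes derivatives in $\theta$.

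## 2. The edge-corrected Copula Information Criterion

### 2.1. Conditions and pseudo likelihood theory

For $u\in(0,1)^d$ put
$$w(t)=t(1-t),\qquad w_j=w(u_j),\qquad w_*=\min_jw_j,\qquad \Lambda=\log(1/w_*).$$
For $g\in C^3((0,1)^d)$ and $a\ge0$, define
$$N_a(g)=|g(\tfrac12,\dots,\tfrac12)|+\sup_u\max_{1\le|\alpha|\le3}\Lambda^{-a}\,|\partial^\alpha g(u)|\prod_j(w_jw_*)^{\alpha_j/2}.$$
Vector-valued functions are treated componentwise.

**Condition 1.** *The set $\Theta$ is compact and convex. The derivatives $\partial^\alpha\nabla^kf_\theta(u)$ with $|\alpha|,k\le3$ exist and are continuous. For some $a$, both $N_0(f_\theta)$ and $N_a(\nabla^kf_\theta)$, $k=1,2,3$, are bounded on $\Theta$.*

This is a condition on the model alone.

**Proposition 1.** *In every dimension, Condition 1 holds on compact convex parameter sets for the following families:*

* *Gaussian and Student copulas with positive definite correlation matrix, the degrees of freedom $\nu\in(0,\infty)$ being known or unknown;*
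* *Clayton copulas with $\theta>0$ and Gumbel copulas with $\theta>1$;*
* *families whose density is smooth and positive on $[0,1]^d\times\Theta$.*

*Proof.* See Appendix A.6. □

For $\lambda>0$, let $\mathcal C_\lambda$ be the set of copulas for which there is a point $\theta^\circ$, at distance at least $\lambda$ from the complement of $\Theta$, such that
$$A(\theta)\le A(\theta^\circ)-\lambda|\theta-\theta^\circ|^2\qquad(\theta\in\Theta).$$
By compactness, $C$ belongs to some $\mathcal C_\lambda$ whenever $A$ has a unique maximizer $\theta^\circ$, this point is interior, and $J=-\nabla^2A(\theta^\circ)$ is non-singular. We abbreviate $f=f_{\theta^\circ}$.

Put $Z_n=\ell_n/n-A$. Following GH, decompose
$$Z_n(\hat\theta_n)=\Delta_{c,n}+\Delta_{m,n},\qquad \Delta_{c,n}=Z_n(\hat\theta_n)-Z_n(\theta^\circ),\qquad \Delta_{m,n}=Z_n(\theta^\circ).$$
To handle $\Delta_{c,n}$ we need a moment version of the classical linearization of rank statistics. Define
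$$W_g=\sum_ig(\hat U_i)-n\int g\,\mathrm dC,$$
$$\psi_g(x)=g(x)-\int g\,\mathrm dC+\sum_j\int\partial_jg(u)\big(I\{x_j\le u_j\}-u_j\big)\,\mathrm dC(u),$$
$$\hat\psi_i(g)=g(\hat U_i)+\frac1n\sum_{l\ne i}\sum_j\partial_jg(\hat U_l)\big(I\{\hat U_{ij}\le\hat U_{lj}\}-\hat U_{lj}\big).$$

**Lemma 1.** *Let $g,g_1,g_2$ have $N_a$-norm at most one. The following hold uniformly over all copulas.*

1. *Replacing one observation changes $W_g$ by $\tilde O(1)$, and $\mathbb EW_g=\tilde O(1)$.*
2. *$\int\psi_g^2\,\mathrm dC\le K$, and $n^{-1}\mathbb EW_{g_1}W_{g_2}=\int\psi_{g_1}\psi_{g_2}\,\mathrm dC+\tilde O(n^{-1/6})$.*
3. *$\hat\psi_i(g)=\tilde O(1)$ for every sample. If $\int g_1\,\mathrm dC=\int g_2\,\mathrm dC=0$, then*
$$\mathbb E\Big|\frac1n\sum_i\hat\psi_i(g_1)\hat\psi_i(g_2)-\int\psi_{g_1}\psi_{g_2}\,\mathrm dC\Big|=\tilde O(n^{-1/2}).$$

Let $\phi=\nabla f_{\theta^\circ}$, $\Sigma=\int\psi_\phi\psi_\phi^t\,\mathrm dC$ and $\delta_c=\mathrm{Tr}(J^{-1}\Sigma)$. We estimate $\delta_c$ as in the TIC-like formula of GH, using
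$$\hat J=-\frac1n\nabla^2\ell_n(\hat\theta_n),\qquad \hat\Sigma=\frac1n\sum_i\hat\psi_i(\nabla f_{\hat\theta_n})\hat\psi_i(\nabla f_{\hat\theta_n})^t.$$
Set $\hat\delta_c=\mathrm{Tr}(\hat J^{-1}\hat\Sigma)$ if all eigenvalues of $\hat J$ are at least $1/\log n$, and $\hat\delta_c=0$ otherwise.

**Lemma 2.** *Under Condition 1, uniformly over $\mathcal C_\lambda$,*
$$\|\hat\theta_n-\theta^\circ\|_q=\tilde O(n^{-1/2}),\qquad n\mathbb E\Delta_{c,n}=\delta_c+\tilde O(n^{-1/6}),\qquad \mathbb E|\hat\delta_c-\delta_c|=\tilde O(n^{-1/2}).$$

Both lemmas are proved in Appendix A.2.

### 2.2. The bias from the marginals

It remains to study $b_n=n\mathbb E\Delta_{m,n}$. Let $C_{jk}(u_j,u_k)=P(U_{1j}\le u_j,U_{1k}\le u_k)$, including the case $j=k$, and put
$$\beta(u)=\sum_j(1-2u_j)\,\partial_jf(u)+\frac12\sum_{j,k}\{C_{jk}(u_j,u_k)-u_ju_k\}\,\partial_j\partial_kf(u).$$
The second sum is the integrand of the term $\mathbf 1^t\Upsilon\mathbf 1$ in GH. The first corresponds to their $\delta_{m,1}$. They have $1-u_j$ in that term, but the scaling $1/(n+1)$ produces $1-2u_j$; see (11) below. Let $S_n=\{u:w_*\ge1/n\}$.

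**Theorem 1.** *Under Condition 1, uniformly over $\mathcal C_\lambda$,*
$$\mathbb E\{\ell_{n,\max}-nA(\hat\theta_n)\}=\delta_c+b_n+\tilde O(n^{-1/6}),\qquad b_n=\int_{S_n}\beta\,\mathrm dC+O(1)=O(\log n).$$
*If $f$ has bounded derivatives up to order three, then $b_n\to\int\beta\,\mathrm dC$.*

*Proof.* See Appendix A.3. □

**Example 1.** The counterexample of GH is the correctly specified bivariate Clayton (Kimeldorf–Sampson) model, where
$$C=(u_1^{-\theta}+u_2^{-\theta}-1)^{-1/\theta},\qquad f=\log(1+\theta)-(1+\theta)\log(u_1u_2)+(1+2\theta)\log C .$$
With $y_j=(C/u_j)^\theta\in(0,1)$, differentiation gives
$$u_1\partial_1f=(1+2\theta)y_1-(1+\theta),\qquad u_1^2\partial_1^2f=-\theta(1+2\theta)y_1(1-y_1)-u_1\partial_1f,$$
$$(C-u_1u_2)\,\partial_1\partial_2f=\theta(1+2\theta)\,y_1y_2\,\big(y_2^{1/\theta}/u_1-1\big).$$
The three corresponding terms of $\beta$ are $O(1/u_1)$. In integrating them we may thus replace $S_n$ by $\{w_1\ge1/n\}$ at a cost of $O(1)$.

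Given $U_{11}$, the variable $\partial_1C=y_1^{1+1/\theta}$ is uniform. Hence $y_1$ has conditional density $(1+1/\theta)y^{1/\theta}$, and $\partial_1f$ has conditional mean zero. Also $y_2=1-y_1+C^\theta=1-y_1+O(u_1^\theta)$. Integrating first over $y_1$ and then over $u_1$, and using symmetry for the other two terms, we obtain
$$b_n=-\kappa(\theta)\log n+O(1),$$
$$\kappa(\theta)=(1+\theta)(1+2\theta)\big\{\mathrm B(2+\tfrac1\theta,2)-\mathrm B(2+\tfrac1\theta,2+\tfrac1\theta)\big\}>0,$$
where $\mathrm B$ is the beta function. In particular $\kappa(1)=3/10$. For large $n$ the maximized pseudo likelihood is therefore too *small* on average, and no bounded penalty can satisfy (1).

### 2.3. Empirical estimates

An error of order one in $b_n$ is as large as the whole AIC penalty, so the truncated integral is not accurate enough for (1). We estimate $b_n$ in two steps.

*Approximation.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Given $2\le r\le\log n$, put
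$$D=\sqrt{rn},\qquad \varepsilon=D^{-2},\qquad \tau(t)=t+\varepsilon\chi(t/\varepsilon)-\varepsilon\chi((1-t)/\varepsilon).$$
The function $\tilde g(u)=g(\tau(u_1),\dots,\tau(u_d))$ is $C^3$ on the closed cube and equals $g$ on $[\varepsilon,1-\varepsilon]^d$. Let $\sum_ka_k\prod_jT_{k_j}(1-2u_j)$ be its expansion in Chebyshev polynomials, and define
$$Pg(u)=\sum_ka_k\prod_j\chi(k_j/D)\,T_{k_j}(1-2u_j).$$
This polynomial has degree at most $D$ in each variable.

*Unbiased estimation.* Let $m=n-1$. A polynomial $Q$ of total degree at most $m$ has a unique *polar form* $Q^\sharp(y_1,\dots,y_m)$ (Ramshaw, 1989). This is the function that is symmetric, is affine in each $y_l\in\mathbb R^d$, and satisfies $Q^\sharp(u,\dots,u)=Q(u)$. Checking these three properties shows that, for any centre $v$, the polar form of $(u-v)^\alpha$ is
$$\frac{\alpha!\,(m-|\alpha|)!}{m!}\times\text{the coefficient of }\zeta^\alpha\text{ in }\prod_{l=1}^m\{1+\zeta^t(y_l-v)\}. \tag{2}$$
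Let $Y_{il}=(I\{R_{lj}<R_{ij}\})_{j\le d}$. Given $U_i$, the vectors $Y_{il}$, $l\ne i$, are independent with mean $U_i$. Hence
$$\mathbb E\,Q^\sharp(Y_{il}:l\ne i)=\int Q\,\mathrm dC. \tag{3}$$

Now define the rank statistic
$$\hat b_n(g)=\sum_{i=1}^n\big\{g(\hat U_i)-(Pg)^\sharp(Y_{il}:l\ne i)\big\},$$
which is linear in $g$. The *edge-corrected Copula Information Criterion* is
$$\mathrm{CIC}_r=2\big(\ell_{n,\max}-\hat\delta_c-\hat\delta_m\big),\qquad \hat\delta_m=\hat b_n(f_{\hat\theta_n}). \tag{4}$$

Unbiased estimators of polynomials of high degree can be very large. The second half of the next lemma rules this out here.

**Lemma 3.** *There is a constant $\gamma\ge1$, depending only on $d$, such that for $2\le r\le\log n$, every copula and every sample,*
$$n\int|Pg-g|\,\mathrm dC\le\frac{KN_0(g)}r,\qquad |\hat b_n(g)|\le KN_a(g)\,e^{\gamma r}(\log n)^{a+1}.$$

*Proof.* See Appendix A.4. □

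**Theorem 2.** *Assume Condition 1 and let $2\le r\le(\log n)/(4\gamma)$. Then $|\hat\delta_m|\le Ke^{\gamma r}\log n$ for every sample, and*
$$\sup_{C\in\mathcal C_\lambda}\big|\mathbb E\{\tfrac12\mathrm{CIC}_r-nA(\hat\theta_n)\}\big|\le\frac Kr .$$
*In particular (1) holds whenever $r\to\infty$, and the largest permitted $r$ gives bias $O(1/\log n)$.*

*Proof.* The bound on $\hat\delta_m$ is Lemma 3 with $a=0$. By (3) and Lemma 3,
$$\mathbb E\hat b_n(f)=b_n+n\int(f-Pf)\,\mathrm dC=b_n+O(1/r).$$
Condition 1 gives $N_a(f_{\hat\theta_n}-f)\le K|\hat\theta_n-\theta^\circ|$. Since $e^{\gamma r}\le n^{1/4}$, Lemmas 2 and 3 yield
$$\mathbb E|\hat\delta_m-\hat b_n(f)|=\mathbb E|\hat b_n(f_{\hat\theta_n}-f)|=\tilde O(n^{-1/4}).$$
By Theorem 1 and Lemma 2, the bias is $O(1/r)+\tilde O(n^{-1/6})=O(1/r)$. □

## 3. The price of a small bias

The bound on the penalty in Theorem 2 grows exponentially as the bias decreases. We now show that this cannot be avoided.

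Let $\mathcal F_\lambda$ be the set of distributions with continuous marginals and copula in $\mathcal C_\lambda$. Define
$$\mathcal R_n(H)=\inf_{\hat\delta}\ \sup_{\mathcal F_\lambda}\big|\mathbb E\{\ell_{n,\max}-\hat\delta-nA(\hat\theta_n)\}\big|.$$
The infimum is over all measurable functions $\hat\delta$ of the observations, rank-based or not, with $\sup_{\mathcal F_\lambda}\mathbb E|\hat\delta|\le H$.

Take $d=2$. With $V_1,V_2$ independent uniform variables and $V_j'=p+(1-p)V_j$, put
$$h(p)=\mathbb E\{f(pV_1,pV_2)-f(pV_1,V_2')-f(V_1',pV_2)+f(V_1',V_2')\}.$$
The next condition says that $f$ has a logarithmic singularity at the corner, which cannot be removed by subtracting functions of one variable.

**Condition 2.** *As $p\downarrow0$, $h(p)-h(p/2)$ tends to a finite limit $h_0\ne0$.*

**Proposition 2.** *Condition 2 holds for the bivariate Student copulas, the Gaussian copulas with $\rho\ne0$, and the Clayton copulas with $\theta>0$. It holds for the Gumbel copulas with $\theta>1$ after the reflection $X\mapsto-X$, which does not change $\mathcal R_n$.*

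*Proof.* See Appendix A.6. □

**Theorem 3.** *Let $d=2$ and assume Condition 1. Suppose that Condition 2 holds at the least false parameter of some copula $G\in\mathcal C_{\lambda_0}$, and let $0<\lambda<\lambda_0$. For every $M\ge1$ there is a constant $K$ such that, for all large $n$,*
$$\frac1{K\log H}\le\mathcal R_n(H)\le\frac K{\log H}\qquad\text{whenever }(\log n)^2\le H\le n^M.$$

*Proof.* For the upper bound, use Theorem 2 with $r=(\log H)/(4\gamma M)$. Then $\mathbb E|\hat\delta_c+\hat\delta_m|\le K+KH^{3/4}\le H$. The lower bound is proved in Appendix A.5. □

In the four families, $G$ may be a member of the model with an interior parameter. The lower bound uses only distributions within total variation distance $O(n^{-1}\log n)$ of $G$, so it is not caused by gross misspecification.

## 4. Conclusion

### 4.1. Concluding remarks

An asymptotically unbiased criterion exists for the standard unbounded copula families, with no change to the estimator or to the divergence. Its correction for the marginals must be allowed to diverge. Under the conditions of Theorem 3, penalties with polynomially bounded mean absolute value have best worst-case bias of exact order $1/\log n$.

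### 4.2. Remarks for practitioners

The choice $r=\log\log n$ is admissible for large $n$, and keeps the penalty below a power of $\log n$. Once the coefficients of $Pf_{\hat\theta_n}$ are known, formula (2) gives $\hat\delta_m$ in $O(n^2D^d)$ arithmetic operations.

The results are asymptotic. Our value of $\gamma$ is large and has not been optimized, and we have not studied small samples. Theorem 2 controls the mean of $\hat\delta_m-b_n$; it does not assert that this difference tends to zero in probability.

## References

Berghaus, B., Bücher, A. & Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli* **23**, 743–772.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

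Genest, C., Ghoudi, K. & Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* **82**, 543–552.

Grønneberg, S. & Hjort, N. L. (2014). The copula information criteria. *Scand. J. Statist.* **41**, 436–459.

Han, Y. & Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hofert, M., Mächler, M. & McNeil, A. J. (2012). Likelihood inference for Archimedean copulas in high dimensions under known margins. *J. Multivariate Anal.* **110**, 133–150.

Jiao, J., Venkat, K., Han, Y. & Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* **61**, 2835–2885.

Jordanger, L. A. & Tjøstheim, D. (2014). Model selection of copulas: AIC versus a cross validation copula information criterion. *Statist. Probab. Lett.* **92**, 249–255.

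Ko, V. & Hjort, N. L. (2019). Copula information criterion for model selection with two-stage maximum likelihood estimation. *Econometrics and Statistics* **12**, 167–180.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Ramshaw, L. (1989). Blossoms are polar forms. *Comput. Aided Geom. Design* **6**, 323–358.

Wu, Y. & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62**, 3702–3720.

## Appendix A. Technical proofs

### A.1. Basic estimates

For non-increasing $\varrho\ge0$ we have $\varrho(w_*)\le\sum_j\varrho(w_j)$. The marginals of $C$ are uniform, so
$$\int\varrho(w_*)\,\mathrm dC\le4d\int_0^{1/4}\varrho(s)\,\mathrm ds. \tag{5}$$
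All integrals of functions of $w_*$ below are bounded by (5), applied to $\varrho(\max(s,1/n))$ when the domain is $S_n$. In particular $C(S_n^c)\le K/n$. Since the ranks in each coordinate form a permutation,
$$w_*(\hat U_i)\ge\frac1{2n+2},\qquad \sum_i\frac1{nw_*(\hat U_i)}\le K\log n. \tag{6}$$

Let $N_a(g)\le1$, so that $|\partial_jg|\le\Lambda^a/w_*$. For $0\le s\le\frac12$ put $u_j^s=s+(1-2s)u_j$. Then $w(u_j^s)=s(1-s)+(1-2s)^2w_j$ lies between $\max(w_j,s/2)$ and $w_j+s$. Integrating along this path gives
$$|g(u^s)-g(u)|\le K\Lambda^a\log(1+s/w_*),\qquad |g(u)|\le K\Lambda^{a+1}. \tag{7}$$

Condition on $U_i=u$. Then $\hat U_{ij}=(1+B_j)/(n+1)$, with $B_j$ binomial $(n-1,u_j)$. Put $u'=u$ if $u\in S_n$ and $u'=u^{1/(n+1)}$ otherwise. In both cases $w(u_j')\asymp w_j+1/n$.

Rosenthal's inequality gives $\|B_j-\mathbb EB_j\|_q\le K(1+\sqrt{nw_j})$. For integer $q$,
$$\mathbb E(1+B_j)^{-q}\le q!\,\mathbb E\{(B_j+1)\cdots(B_j+q)\}^{-1}\le q!\,(nu_j)^{-q},$$
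and the left side is also at most one. The same applies to $n-1-B_j$ and $1-u_j$. Hence, conditionally,
$$\|\hat U_{ij}-u_j'\|_q\le K\sqrt{w(u_j')/n},\qquad \|w(u_j')/w(\hat U_{ij})\|_q\le K. \tag{8}$$

By concavity, $w$ is at least $\min\{w(u_j'),w(\hat U_{ij})\}$ between $u_j'$ and $\hat U_{ij}$. Let $\rho_k$ be $g(\hat U_i)$ minus its Taylor polynomial of degree $k-1$ about $u'$. Taylor's theorem, Hölder's inequality and (8) give
$$\mathbb E(|\rho_k|\mid U_i=u)\le K(\log n)^a(1+nw_*)^{-k/2},\qquad k=1,2,3. \tag{9}$$

### A.2. Proofs of Lemmas 1 and 2

We use McDiarmid's (1989) inequality: if changing one of $n$ independent arguments changes $W$ by at most $c$, then $P(|W-\mathbb EW|>t)\le2\exp\{-2t^2/(nc^2)\}$.

*Proof of Lemma 1.* Replacing one observation changes its own term by $\tilde O(1)$, by (6) and (7). Every other rank moves by at most one, which changes $w(\hat U_{ij})$ by at most a factor of two. Thus the $i$th term changes by $\tilde O(1/\{nw_*(\hat U_i)\})$, and (6) gives the first claim.

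Next put
$$\eta(u,x)=I\{u\in S_n\}\sum_j\partial_jg(u)\big(I\{x_j\le u_j\}-u_j\big),\qquad \bar\eta(x)=\int\eta(u,x)\,\mathrm dC(u),$$
$$\psi_{g,n}=gI_{S_n}-\int_{S_n}g\,\mathrm dC+\bar\eta .$$
For any fixed $u$, the sum over $j$ has mean zero under $x\sim C$, and $L^2$ norm at most $K\Lambda^aw_*^{-1/2}$. By (5), (7) and Minkowski's inequality,
$$\|\psi_g\|_2\le K,\qquad \|\psi_{g,n}-\psi_g\|_2=\tilde O(n^{-1/2}),\qquad \sup|\psi_{g,n}|=\tilde O(1),\qquad \|\eta(U_1,U_2)\|_2=\tilde O(1). \tag{10}$$

The observations with $U_i\notin S_n$ contribute $\tilde O(1)$ to $\sum_ig(\hat U_i)$ in $L^1$, and $n\int_{S_n^c}|g|\,\mathrm dC=\tilde O(1)$. For the remaining observations use (9) with $k=2$, together with
$$(n+1)(\hat U_{ij}-U_{ij})=1-2U_{ij}+\sum_{l\ne i}\big(I\{U_{lj}\le U_{ij}\}-U_{ij}\big). \tag{11}$$
The Taylor remainders and the terms containing $1-2U_{ij}$ have total $L^1$ norm $\tilde O(\int_{S_n}w_*^{-1}\mathrm dC)=\tilde O(1)$. The rest of the linear term is $(n+1)^{-1}\sum_{i\ne l}\eta(U_i,U_l)$.

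The kernel $\eta(u,x)-\bar\eta(x)$ is centred in each argument, so its values at different unordered pairs are uncorrelated. Its sum over $i\ne l$ therefore has $L^2$ norm $\tilde O(n)$. We conclude that
$$W_g=\sum_i\psi_{g,n}(U_i)+\rho,\qquad \|\rho\|_1=\tilde O(1).$$
This completes part 1.

McDiarmid's inequality, applied to $W_g$ and to the sum, gives $\|\rho\|_4=\tilde O(n^{1/2})$. Hence $\|\rho\|_2\le\|\rho\|_1^{1/3}\|\rho\|_4^{2/3}=\tilde O(n^{1/3})$. With (10), this proves part 2.

The bound on $\hat\psi_i$ follows from (6) and (7). Fix $l\ne1$ and $j$, and write $I=I\{U_{1j}\le U_{lj}\}$. Exchangeability gives $P(I=1\mid U_l,\hat U_l)=(R_{lj}-1)/(n-1)$, so
$$\mathbb E\big(|I-\hat U_{lj}|\ \big|\ U_l,\hat U_l\big)\le4w(\hat U_{lj}). \tag{12}$$
We have $w(\hat U_{lj})|\partial_jg(\hat U_l)|=\tilde O(n^{1/2})$. The event $U_l\notin S_n$ thus contributes $\tilde O(n^{-1/2})$ to the $L^1$ norm of $\partial_jg(\hat U_l)(I-\hat U_{lj})$.

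Given $U_l=u\in S_n$, this variable differs from $\partial_jg(u)(I-u_j)$ by
$$\{\partial_jg(\hat U_l)-\partial_jg(u)\}(I-\hat U_{lj})+\partial_jg(u)(u_j-\hat U_{lj}).$$
By (8), the expression in braces has conditional $L^2$ norm $\tilde O(n^{-1/2}w_j^{-1/2}w_*^{-1})$, and $\|w(\hat U_{lj})\|_2\le Kw_j$. By (8) and (12), the whole difference has conditional $L^1$ norm $\tilde O(n^{-1/2}w_*^{-1})$. This integrates over $S_n$ to $\tilde O(n^{-1/2})$.

Using also (9) with $k=1$, we obtain
$$\Big\|\hat\psi_1(g)-(gI_{S_n})(U_1)-\frac1n\sum_{l\ne1}\eta(U_l,U_1)\Big\|_1=\tilde O(n^{-1/2}).$$
Given $U_1$, the last summands are independent with mean $\bar\eta(U_1)$. When $\int g\,\mathrm dC=0$, it follows from (10) that $\|\hat\psi_1(g)-\psi_{g,n}(U_1)\|_1=\tilde O(n^{-1/2})$. Both variables are $\tilde O(1)$, so we may replace $\hat\psi_i(g)$ by $\psi_{g,n}(U_i)$ in part 3. The variance bound for an independent average and (10) finish the proof. □

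*Proof of Lemma 2.* Let $\xi=\sup_\Theta(|\nabla Z_n|+|\nabla^2Z_n|)$. By (5)–(7), the first three derivatives of $A$ are bounded and those of $Z_n$ are $\tilde O(1)$. Apply Lemma 1(1), McDiarmid's inequality and a union bound on a net of mesh $1/n$ in $\Theta$. This gives $\|\xi\|_q=\tilde O(n^{-1/2})$.

With $t=\hat\theta_n-\theta^\circ$, we have $\lambda|t|^2\le Z_n(\hat\theta_n)-Z_n(\theta^\circ)\le\xi|t|$. Hence $|t|\le\xi/\lambda$, which is the first claim.

Put $V=\nabla Z_n(\theta^\circ)=W_\phi/n$, and note that the eigenvalues of $J$ are at least $2\lambda$. If $\xi<\lambda^2$, then $\hat\theta_n$ is interior, and the score equation gives $t=J^{-1}V+O(\xi^2)$. If $\xi\ge\lambda^2$, this relation holds because $t$ and $V$ are $O(\xi)$. Therefore
$$\Delta_{c,n}=V^tJ^{-1}V+O(\xi^3),$$
and Lemma 1(2) gives the second claim.

Finally, $|\hat J-J|\le K\xi$ and $N_a(\nabla f_{\hat\theta_n}-\phi)\le K\xi$. By Lemma 1(3) and linearity of $\hat\psi_i$, we get $\mathbb E|\hat\Sigma-\Sigma|=\tilde O(n^{-1/2})$. On the event $|\hat J-J|\le\lambda$ we have $|\hat\delta_c-\delta_c|\le K(\xi+|\hat\Sigma-\Sigma|)$. The complementary event has probability $\tilde O(n^{-1/2})$, and $\hat\delta_c=\tilde O(1)$ always. □

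### A.3. Proof of Theorem 1

The first identity follows from Lemma 2. For the second, note that $b_n=n\mathbb E\{f(\hat U_1)-f(U_1)\}$, and use A.1 with $a=0$.

For $u\notin S_n$, (7) and (9) bound the conditional mean of $|f(\hat U_1)-f(u)|$ by $K+K\log\{1+1/(nw_*)\}$. By (5), this region contributes $O(1)$ to $b_n$.

On $S_n$, expand to second order. By (9), the remainder contributes at most $Kn\int(1+nw_*)^{-3/2}\mathrm dC=O(1)$. By (11), given $U_1=u$,
$$\mathbb E(\hat U_{1j}-u_j)=\frac{1-2u_j}{n+1},$$
$$\mathbb E(\hat U_{1j}-u_j)(\hat U_{1k}-u_k)=\frac{(n-1)(C_{jk}-u_ju_k)+(1-2u_j)(1-2u_k)}{(n+1)^2}.$$
Since $|C_{jk}-u_ju_k|\le\sqrt{w_jw_k}$, every term of $\beta$ is $O(1/w_*)$. So $n$ times the conditional mean of the linear and quadratic terms is $\beta(u)+O(1/(nw_*^2))$. By (5), the error integrates over $S_n$ to $O(1)$, and $\int_{S_n}|\beta|\,\mathrm dC=O(\log n)$.

If the derivatives of $f$ are bounded, the same expansion applies on the whole cube. It gives $b_n=\int\beta\,\mathrm dC+O(n^{-1/2})$. □

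### A.4. Proof of Lemma 3

By linearity, assume $N_a(g)(\log n)^a=1$. Put $\sigma_j=(w_j+\varepsilon)^{1/2}$ and $\sigma_*=\min_j\sigma_j$.

*Step 1: the approximation error.* We have $w(\tau(t))\asymp w(t)+\varepsilon$ and $|\tau^{(k)}|\le K\varepsilon^{1-k}$ for $k=1,2,3$. The derivatives $\tau''(u_j)$ and $\tau'''(u_j)$ vanish unless $w_j\le\varepsilon$, and in that case $\sigma_j\sigma_*\asymp\varepsilon$. The chain rule gives
$$|\partial^\alpha\tilde g|\le K\prod_j(\sigma_j\sigma_*)^{-\alpha_j},\qquad 1\le|\alpha|\le3. \tag{13}$$

We now make the trigonometric substitution of classical approximation theory (DeVore & Lorentz, 1993). Let $u_j(\omega)=\sin^2(\omega_j/2)$, so that $T_k(1-2u_j)=\cos k\omega_j$. The first derivative of $u_j$ has modulus $\sqrt{w_j}$, and the higher ones are bounded. By (13), the derivatives of $F(\omega)=\tilde g(u(\omega))$ of order $k=1,2,3$ are at most $K\sigma_*^{-k}$.

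As a function of $\omega_j$, the quantity $\sigma_j$ is $\frac12$-Lipschitz and at least $1/D$. Hence
$$\sigma_j(u(\omega+t/D))\ge\sigma_j(u(\omega))/(1+|t|),\qquad t\in\mathbb R^d. \tag{14}$$

Let $\check\chi$ be the Schwartz function with $\int\check\chi(t)e^{ixt}\mathrm dt=\chi(x)$. It has integral one, and its first and second moments vanish. Comparing Fourier coefficients shows that
$$Pg(u(\omega))=\int_{\mathbb R^d}F(\omega+t/D)\prod_j\check\chi(t_j)\,\mathrm dt.$$
A second-order Taylor expansion of $F$, with (14) for the remainder, gives
$$|Pg-\tilde g|\le K(D\sigma_*)^{-3}=K(1+w_*/\varepsilon)^{-3/2}. \tag{15}$$

Suppose $a=0$. The difference $\tilde g-g$ vanishes unless $w_*<\varepsilon$. We have $|\tau(u_j)-u_j|\le\varepsilon$, and every coordinate of $u+s(\tau(u)-u)$, $0\le s\le1$, has $w\ge(w_*+s\varepsilon)/K$. Thus $|\tilde g-g|\le K\log(1+\varepsilon/w_*)$. By (5) and (15), $\int|Pg-g|\,\mathrm dC\le K\varepsilon=K/(rn)$. This is the first claim.

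*Step 2: growth in the complex domain.* Fix $i$. Let $y_1,\dots,y_m$ be the vectors $Y_{il}$, and let $v$ be their average, so that $v_j=(R_{ij}-1)/m$. From now on $\sigma_j$ and $\sigma_*$ are evaluated at $v$. Write $v=u(\omega)$ with $\omega\in[0,\pi]^d$. Let $L$ be the affine Taylor polynomial of $\tilde g$ at $v$, and put $Q=Pg-L$.

For real $t$ we have $|u_j(\omega+t/D)-v_j|\le\sigma_j(1+|t|)^2/D$. By the intermediate value theorem in each coordinate, the lower bound (14) holds along the whole segment from $v$ to $u(\omega+t/D)$. Applying (13) to $\tilde g-L$ and (15) to $Pg-\tilde g$, we obtain
$$|Q(u(\omega+t/D))|\le K(D\sigma_*)^{-2}\prod_j(1+|t_j|)^8.$$

The function $Q(u(\omega+t/D))$ is a finite sum of exponentials, with frequencies in $[-1,1]$ in each $t_j$. After multiplication by $e^{\pm it_j}(t_j\pm i)^{-8}$, it is analytic in the half-plane $\pm\operatorname{Im}t_j\ge0$ and tends to zero at infinity. The maximum principle, applied to one variable at a time, gives
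$$|Q(u(\omega+t/D))|\le K(D\sigma_*)^{-2}\exp\Big(2\sum_j|t_j|\Big),\qquad t\in\mathbb C^d.$$

Let $z\in\mathbb C^d$ and $\rho_j=|z_j-v_j|$. Continue the inverse function $2\arcsin\sqrt\zeta$ along the segment from $v_j$ to $z_j$, within the closed upper or lower half-plane. Its derivative has modulus $|\zeta(1-\zeta)|^{-1/2}\le|\zeta|^{-1/2}+|1-\zeta|^{-1/2}$. Therefore $z=u(\omega+t/D)$ for some $t$ with
$$\frac{|t_j|}D\le\int_0^{\rho_j}\big(|v_j-s|^{-1/2}+|1-v_j-s|^{-1/2}\big)\mathrm ds\le\frac{8\rho_j}{\sqrt{w(v_j)+\rho_j}}.$$
Treating $\rho_j<\varepsilon$ and $\rho_j\ge\varepsilon$ separately gives $|t_j|\le8+8D\rho_j/\sigma_j$. Hence
$$|Q(z)|\le K(D\sigma_*)^{-2}\exp\Big(16D\sum_j|z_j-v_j|/\sigma_j\Big).$$
Write $Q=\sum_\alpha Q_\alpha(u-v)^\alpha$. Cauchy's estimate with radii $\alpha_j\sigma_j/(16D)$ yields
$$|Q_\alpha|\le K(D\sigma_*)^{-2}\prod_j\Big(\frac{16eD}{\sigma_j\alpha_j}\Big)^{\alpha_j}. \tag{16}$$
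Here and below, a factor with $\alpha_j=0$ is read as one.

*Step 3: the polar form.* We use the cancellation in elementary symmetric functions of centred variables; see Han & Niles-Weed (2024) for a sharper scalar inequality of this kind. We have $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$, $\sum_l(y_l-v)=0$ and $\sum_l(y_{lj}-v_j)^2=mw(v_j)$. Consequently
$$\Big|\prod_l\{1+\zeta^t(y_l-v)\}\Big|\le\exp\Big(\frac{dm}2\sum_j\sigma_j^2|\zeta_j|^2\Big).$$
By Cauchy's estimate with $|\zeta_j|^2=\alpha_j/(dm\sigma_j^2)$, the coefficient in (2) is at most $\prod_j(edm\sigma_j^2/\alpha_j)^{\alpha_j/2}$. Since $|\alpha|\le dD\le m/2$, the factor in front of it is at most $\prod_j(2\alpha_j/m)^{\alpha_j}$.

Combining these bounds with (16), and writing $x=1024e^3dD^2/m$, we get
$$|Q^\sharp(y_1,\dots,y_m)|\le K(D\sigma_*)^{-2}\Big\{\sum_{k\ge0}(x/k)^{k/2}\Big\}^d.$$
By the Cauchy–Schwarz inequality, the sum is at most $\{\sum_k2^{-k}\sum_k(2x)^k/k!\}^{1/2}=\sqrt2e^x$. Also $L^\sharp(y_1,\dots,y_m)=L(v)=\tilde g(v)$. Since $D^2/m\le2r$, there is $\gamma=\gamma(d)\ge1$ with
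$$|(Pg)^\sharp(y_1,\dots,y_m)-\tilde g(v)|\le Ke^{\gamma r}(D\sigma_*)^{-2}.$$

In the notation of A.1, $\hat U_i=v^{1/(n+1)}$. As $\varepsilon\le1/(n+1)$, we have $g(\hat U_i)=\tilde g(\hat U_i)$. So (13) gives
$$|g(\hat U_i)-\tilde g(v)|\le K/(n\sigma_*^2)=Kr(D\sigma_*)^{-2}.$$
Finally, $(D\sigma_*)^2\ge1+nw_*(v)\ge nw_*(\hat U_i)$. Summing over $i$ and using (6) proves the second claim. □

### A.5. The lower bound in Theorem 3

Here $\theta^\circ$ and $A_G$ refer to $G$, and constants may depend on $G$ and $M$. Put $L=(\log H)/n$. All estimates are uniform in $H$ and in $0<p\le2L$.

*Step 1: two contaminations with equal marginals.* Let $\mu^+$ be the uniform distribution on $[-1,0]^2\cup[0,1]^2$. Let $\mu^-$ be the uniform distribution on the other two quarters of $[-1,1]^2$. Put
$$F_p^\pm=(1-2p)G+2p\mu^\pm.$$
All four marginal distribution functions equal $p(1+x)$ on $[-1,0]$ and $p+(1-p)x$ on $[0,1]$. Let $C_p^\pm$ be the two copulas, and write $\Gamma_p^\pm(g)=\int g\,\mathrm d(C_p^\pm-G)$. The component $G$ contributes equally to both copulas, so
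$$\Gamma_p^+(f)-\Gamma_p^-(f)=p\,h(p). \tag{17}$$

Let $N_a(g)\le1$. For $s\le\frac12$ we have $w(s+(1-s)u_j)\ge\frac12(1-u_j)\max(s,u_j)$. The derivative of $s\mapsto g(s\mathbf 1+(1-s)u)$ is therefore at most $K\Lambda^a\{w_*\max(s,w_*)\}^{-1/2}$ in modulus, and
$$|g(p\mathbf 1+(1-p)u)-g(u)|\le K\Lambda^a\min\big(p/w_*,\sqrt{p/w_*}\big).$$
Integrate this by (5), and bound the remaining terms, which have weight $O(p)$, by (7). This gives
$$|\Gamma_p^\pm(g)|\le Kp\log^{a+1}(1/p)=\tilde O(1/n). \tag{18}$$

Thus $A_p^\pm(\theta)=\int f_\theta\,\mathrm dC_p^\pm$ is within $\tilde O(1/n)$ of $A_G$ in $C^2(\Theta)$. By the quadratic decay of $A_G$, any maximizer of $A_p^\pm$ is within $\tilde O(1/n)$ of $\theta^\circ$.

On a small fixed ball about $\theta^\circ$, the eigenvalues of $-\nabla^2A_p^\pm$ exceed $2\lambda$. This gives the inequality defining $\mathcal C_\lambda$ on that ball. Outside the ball, the inequality follows from uniform convergence and $\lambda<\lambda_0$. Hence $F_p^\pm\in\mathcal F_\lambda$, and Lemma 2 gives
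$$\|\hat\theta_n-\theta^\circ\|_2=\tilde O(n^{-1/2})\quad\text{under }F_p^\pm. \tag{19}$$

*Step 2: a polynomial.* Let $\hat\delta$ be a penalty allowed in $\mathcal R_n(H)$, with worst-case bias $b$. Consider the statistic $T=\ell_{n,\max}-\hat\delta-nA_G(\hat\theta_n)$. By (18) and (19),
$$n\,\mathbb E_p^\pm|\Gamma_p^\pm(f_{\hat\theta_n}-f)|=\tilde O(n^{-1/2}).$$
So $|\mathbb E_p^\pm T-n\Gamma_p^\pm(f)|\le b'$, where $b'=b+\tilde O(n^{-1/2})$. By (17), the function $Q(p)=\mathbb E_p^+T-\mathbb E_p^-T$ satisfies
$$|Q(p)-np\,h(p)|\le2b'. \tag{20}$$

Let $t_k^\pm$ be the mean of $T$ given that exactly $k$ observations are drawn from $\mu^\pm$. These numbers do not depend on $p$, and $t_0^+=t_0^-$. Hence
$$Q(p)=\sum_k\binom nk(2p)^k(1-2p)^{n-k}(t_k^+-t_k^-)$$
is a polynomial with $Q(0)=0$.

Put $t^*=\mathbb E_G\ell_{n,\max}-nA_G(\theta^\circ)$. By Lemma 1(1), replacing $k$ observations changes $\ell_{n,\max}$ by $\tilde O(k)$. Also $|A_G(\hat\theta_n)-A_G(\theta^\circ)|\le K|\hat\theta_n-\theta^\circ|^2$. Using (19) and $\mathbb E|\hat\delta|\le H$ at $p=2L$, we get
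$$\sum_k\binom nk(4L)^k(1-4L)^{n-k}|t_k^\pm-t^*|\le H+\tilde O(1).$$
Now $\{(1+4L)/(1-4L)\}^n\le H^9$ and $H\ge(\log n)^2$. So there is a fixed $K_1\ge1$ with $|Q(z)|\le H^{K_1}$ for all complex $|z|\le2L$. By the maximum principle, the polynomial $q(z)=Q(z)/(nz)$ obeys the same bound.

*Step 3: extrapolation to zero.* Let $s(z)=q(z)-q(z/2)-h_0$. Let $s_k$ be its Taylor polynomial at zero of degree $k=\lceil2(K_1+1)\log H\rceil$. Then $s_k(0)=-h_0$. By Cauchy's estimate, $|s-s_k|\le3H^{K_1}2^{-k}=o(1)$ on $|z|\le L$. From (20) and Condition 2,
$$\sup_{L/k^2\le p\le L}|s_k(p)|\le\frac{6b'k^2}{\log H}+o(1).$$

By Chebyshev's inequality for polynomials (DeVore & Lorentz, 1993), a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^k$ at real $x$ with $|x|>1$. Map $[L/k^2,L]$ affinely onto $[-1,1]$. The origin goes to a point with $|x|=(k^2+1)/(k^2-1)$, where the bound is $\{(k+1)/(k-1)\}^k\le9$. Therefore
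$$|h_0|\le54\,b'k^2/\log H+o(1),$$
so $b'\ge1/(K\log H)$. Since $b'-b=\tilde O(n^{-1/2})$ and $\log H\le M\log n$, the same holds for $b$. □

### A.6. The standard families

*Proof of Proposition 1.* The case of smooth positive densities is immediate.

*Gaussian.* Here $f_\theta$ is a combination of $1$ and the products $z_jz_k$, where $z_j=\Phi^{-1}(u_j)$, with coefficients smooth in $\theta$. With $\varphi$ the normal density,
$$z'=1/\varphi(z),\qquad z''=z/\varphi(z)^2,\qquad z'''=(1+2z^2)/\varphi(z)^3.$$
Mills' ratio gives $\varphi(z)\asymp(1+|z|)w$ and $1+|z|\asymp\sqrt{\log(1/w)}$. Hence $w^k|z^{(k)}|\le K/\sqrt{\log(1/w)}$ for $k=1,2,3$. For each product $g$ and $1\le|\alpha|\le3$, there is thus a $j$ with $\alpha_j>0$ and
$$|\partial^\alpha g|\prod_lw_l^{\alpha_l}\le K\Big\{\frac{\log(1/w_*)}{\log(1/w_j)}\Big\}^{1/2}\le K\Big(\frac{w_j}{w_*}\Big)^{1/2}.$$
The last step uses that $x\log(1/x)$ increases on $(0,\frac14]$. So $N_0(g)<\infty$.

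For the other families, use the coordinates $s_j=\log\{u_j/(1-u_j)\}$. Then $\partial/\partial s_j=w_j\partial_j$ and $\Lambda\asymp1+|s|$. Call a smooth function of $(s,\theta)$ *tame* if all its derivatives of positive order are polynomially bounded in $s$, and those involving only $s$ are bounded. Call $S>0$ *regular* if $\log S$ is tame. Equivalently, the derivatives of $S$, divided by $S$, obey these bounds.

A regular density satisfies Condition 1. Indeed, $\prod_jw_j^{\alpha_j}\partial^\alpha$ is a combination of $s$-derivatives of positive order with bounded coefficients.

Regularity is preserved by products, and by powers whose exponent is smooth in $\theta$. A linear combination $S>0$ of regular functions, with coefficients smooth in $\theta$, is regular if each of these functions is $O(S)$. In particular, sums of regular functions are regular, and so are $u_j$ and $1-u_j$.

*Clayton.* The density is proportional to $S^{-d-1/\theta}\prod_ju_j^{-1-\theta}$, where $S=\sum_ju_j^{-\theta}-d+1\ge\max_ju_j^{-\theta}\ge1$. It is therefore regular.

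*Gumbel.* The function $x_j=-\log u_j$ is regular, since $-\partial x_j/\partial s_j=1-u_j\le x_j$. Hence $S=(\sum_jx_j^\theta)^{1/\theta}$ is regular. Moreover $S=O(\Lambda)$, and $-\partial S/\partial s_j=(1-u_j)(x_j/S)^{\theta-1}$ is regular and at most one. So $S$ is tame and $e^{-S}$ is regular. The density is
$$e^{-S}S^{-d\theta}\sum_{k=1}^da_{dk}S^k\prod_j\frac{\theta x_j^{\theta-1}}{u_j}$$
(Hofert et al., 2012), where $a_{11}=1/\theta$ and $a_{d+1,k}=a_{d,k-1}/\theta+(d-k/\theta)a_{dk}$. These coefficients are positive for $\theta>1$, so the density is regular.

*Student.* Write the Student quantile of $u_j$ as $\sqrt\nu\sinh y_j$. Then $u_j=\Pi(y_j)$, where $\Pi$ has density $\pi(y)\propto(\cosh y)^{-\nu}$. For $y\le0$,
$$\frac{\Pi(y)}{\pi(y)}=\int_0^\infty\Big\{\frac{\cosh y}{\cosh(y-t)}\Big\}^\nu\mathrm dt.$$
The expression in braces lies between $e^{-t}$ and $2e^{-t}$. The derivatives in $(y,\nu)$ of the logarithm of the integrand are $O(1+t)$. Thus $\Pi/\pi$ is bounded away from zero and infinity, and has bounded derivatives of all orders.

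The same is then true of $\partial s/\partial y=\pi/\{\Pi(1-\Pi)\}$ for $y\le0$, and by symmetry for all $y$. Since $s=0$ at $y=0$, implicit differentiation shows that $y_j$ is tame. Hence $e^{\pm y_j}$ is regular.

With $\Omega$ the inverse correlation matrix, the copula density is proportional to
$$S^{-(\nu+d)/2}\prod_j(\cosh y_j)^{\nu+1},\qquad S=1+\sum_{j,k}\Omega_{jk}\sinh y_j\sinh y_k\asymp\sum_j\cosh^2y_j .$$
Here $S$ is a combination of the regular functions $1$ and $e^{\pm y_j\pm y_k}$, each of which is $O(S)$. So the density is regular. □

*Proof of Proposition 2.* In the Gaussian case, functions of one variable cancel in $h$. With $z_p=\Phi^{-1}(p)$, Mills' expansion gives
$$h(p)=\frac\rho{1-\rho^2}\Big\{\frac{\varphi(z_p)}{p(1-p)}\Big\}^2=\frac\rho{1-\rho^2}\{z_p^2+2+o(1)\}.$$
Since $z_p^2-z_{p/2}^2\to-2\log2$, Condition 2 holds for $\rho\ne0$.

In the other cases, the preceding proof shows that $f$ is Lipschitz in the coordinates $s$. In these coordinates $V_j'$ and $V_j$ differ by $\log\{1+p/((1-p)V_j)\}$, whose mean tends to zero. We may therefore replace $V_j'$ by $V_j$ in $h$.

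The density formulas above show that, as $p\downarrow0$ with $v$ fixed, $c(pv_1,pv_2)$ is asymptotic to a positive multiple of $p^{-1}$. Likewise $c(pv_1,v_2)$ and $c(v_1,pv_2)$ are asymptotic to positive multiples of $p^\eta$. Here $\eta=\theta$ for the Clayton copula, $\eta=\theta-1$ for the reflected Gumbel copula, and $\eta=1/\nu$ for the Student copula.

By the Lipschitz property, halving $p$ changes each log density by a bounded amount. Bounded convergence gives $h_0=-(1+2\eta)\log2\ne0$. □
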